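# PAC = PAExact with an Almost Adversarial Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Probably Almost Exact (PAExact) model, an equivalence query is answered by a counterexample drawn from the target distribution. We study the *γ-PAExact model*, in which

1. *An adaptive adversary chooses the distribution of every counterexample.*
2. *Its only obligation is to stay within total variation distance $1-\gamma$ of the prescribed distribution.*

Bshouty and Gavinsky [BG02] proved that PAC = PAExact, which is the case $\gamma=1$. We prove that

$$\text{PAC-learnable}=\gamma\text{-PAExact-learnable}\quad\text{for every }\gamma\ge 1/poly,$$

still in polynomial time and with error $1/2^{poly}$. This range of $\gamma$ is the best possible: over the Boolean domain, the model with negligible $\gamma$ equals the Exact model.

Our booster reaches error $\eta$ with $\tilde O(d\log^2(1/\eta)/\gamma^3)$ queries, where $d$ is the VC-dimension of the hypotheses of the PAC learner. Among black-box boosters this is optimal in all three parameters, up to logarithmic factors. Over the Boolean domain the distance condition can be weakened further. It is enough that no small circuit distinguishes the teacher's answer from a random counterexample with advantage greater than $1-\gamma$.

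## 1. Introduction

This paper asks how much randomness counterexamples must contain for every PAC-learnable class to be learnable from them. In the Exact model [A88] they need contain none. If one-way functions exist, that model is strictly harder than the PAC model [V84, B94]. In the PAExact model [BJT02], a counterexample is drawn from the target distribution conditioned on the errors of the hypothesis, and the learner must reach negligible error.

In [BG02], Bshouty and Gavinsky showed that PAC = PAExact. Their second booster uses randomized hypotheses and reaches error $\eta$ with $O(w\log^5(1/\eta)+\log^6(1/\eta))$ queries, where $w$ is the sample size of the PAC learner at constant error. Bshouty [B04] then gave an efficient prediction strategy with mistake probability $poly(\log t)/t$ at trial $t$. Głuch and Urbanke [GU21] obtained $d\cdot polylog(1/\eta)$ queries for classes of VC-dimension $d$. Braverman et al. [BLMMN26] studied a different family of teachers, the symmetric adversaries, for which proper exact learning is governed by the Littlestone dimension.

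The theorems of [BG02, GU21] assume that the teacher samples from exactly the prescribed distribution. A coupling lets any algorithm with $m$ queries tolerate distance $o(1/m)$ from that distribution. Głuch and Urbanke proposed extending their theorem to teachers at a larger distance, and using this to detect a teacher that prevents learning.

We show that the distance may be as large as $1-1/poly$. Each of the following teachers is allowed, and it may change its strategy after every query.

- It answers honestly with probability $\gamma$, and adversarially otherwise.
- It draws $1/\gamma$ honest counterexamples and shows the least helpful one.
- It suppresses any $1-\gamma$ fraction of the errors and samples from the rest.

Suppression is the main difficulty. A correction to a hypothesis removes some old errors and creates some new ones. The teacher can hide the new errors behind the old, or the old behind the new. So the learner cannot simply sample the distributions that a booster asks for, or test whether a correction helped.

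Our construction does neither. It runs on a fixed schedule and takes majority votes of its own queries. A second moment argument limits how often the honest part of an answer can fall on the old errors, and how often on the new ones. Together these limits force most queries to have small error, although the learner does not know which ones.

The queries have the three-way majority form of Schapire [S90], which is also used in [BG02]. The analysis adapts the coupling of Haghtalab, Roughgarden and Shetty [HRS21] for adaptive adversaries. The counting step is close in spirit to the analysis of empirical risk minimization on smoothed data by Block, Rakhlin and Shetty [BRS24].

Over the Boolean domain the resulting picture is

$$\mathsf{Exact}=\underbrace{\gamma\text{-}\mathsf{PAExact}}_{\gamma\text{ negligible}}\quad\underset{\not\Leftarrow}{\Rightarrow}\quad\underbrace{\gamma\text{-}\mathsf{PAExact}}_{\gamma\ge 1/poly}=\mathsf{PAExact}=\mathsf{PAC}.$$

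The separation is Blum's [B94] and assumes one-way functions. The last equality is from [BG02], and the other two are proved here.

We also prove that black-box boosters need $\Omega(d\log^2(1/\eta)/\gamma^3)$ queries. For unrestricted learners we prove the weaker bound $\Omega(\log(1/\eta)/\gamma^2)$, and we leave the exact exponent of $\gamma$ for them open.

Section 2 defines the models and Section 3 gives the booster. Section 4 locates the border between PAC and Exact. Section 5 replaces statistical distance by efficient tests, and Section 6 contains the lower bounds.

## 2. Models and Definitions

There is an unknown target $f\in C$, where $f:X\to\{0,1\}$, and an unknown distribution $D$ on $X$. As in [BG02], "polynomial" means polynomial in the problem size $I_f$, a bound on which is given to the learner. For $X=\{0,1\}^n$ we have $I_f\ge n$. For infinite domains we have $I_f\ge VC(C)$, and we make the usual measurability assumptions. Learners may be randomized, but all hypotheses are deterministic.

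Write $\mathrm{err}(h)=\Pr_D[h\ne f]$, and let $D_h$ be $D$ conditioned on $\{h\neq f\}$. For distributions $Q$ and $Q'$, let $Q\wedge Q'$ be the largest measure below both. We call its total mass their *overlap*. It equals one minus their total variation distance. Majority votes break ties in favor of 0. The notation $\tilde O(u)$ stands for $u\cdot polylog(u)$.

**γ-Teacher.** On a query $h$, the teacher chooses a distribution $Q$ on $\{h\ne f\}$ and returns a point drawn from $Q$. The choice may depend on $f$, on $D$ and on the whole history, including the learner's past coins. If $\mathrm{err}(h)>0$, the overlap of $Q$ and $D_h$ must be at least $\gamma$. If $\mathrm{err}(h)=0$, the teacher may return any counterexample or say "YES".

The oracle $\mathrm{EQ}_D$ of the PAExact model takes $Q=D_h$, so it is a $\gamma$-teacher for every $\gamma\le1$.

**γ-PAExact.** Let $\gamma=\gamma(I_f)$. The class $C$ is *γ-PAExact-learnable* if some algorithm runs in time $poly(I_f,\log(1/\delta))$ and, for every $f$, $D$ and $\gamma$-teacher, outputs a hypothesis of negligible error with probability at least $1-\delta$.

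**Exact** [A88]. The teacher returns arbitrary counterexamples and says "YES" only when $h=f$. With the same time and confidence as above, the learner must output a hypothesis equivalent to $f$.

**PAC** [V84]. The learner receives independent labelled examples from $D$. It must reach error $\epsilon$ with probability $1-\delta$ in time $poly(I_f,1/\epsilon,\log(1/\delta))$. Its hypotheses are efficiently evaluable. They either have descriptions of polynomial length or, over infinite domains, belong to $C$.

Fix a PAC learner $\mathcal A$, run with $\epsilon=1/4$ and $\delta=1/2$. Let $\mathcal H$ be the class of its possible outputs, and let $d\geq1$ bound $VC(\mathcal H)$. Under either convention we can take $d\le poly(I_f)$.

We use three standard facts.

**(F1)** [S90, F95] Given at most $m$ points labelled by $f$, boosting finds a majority of $O(\log m)$ members of $\mathcal H$ that agrees with all of them. We call this procedure $\mathrm{Fit}$. Each of its rounds repeats $\mathcal A$ until the output has weighted error at most $1/4$ on the points. We let $\mathrm{Fit}(\emptyset)$ be the constant 0. By Sauer's lemma, the class $\mathcal G$ of outputs of Fit has VC-dimension $O(d\log^2m)$.

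**(F2)** [H95] Let $\pi$ be a distribution and $\mathcal U$ a family of sets of VC-dimension at most $v$, where $v\ge1$. There is a subfamily of size $O(m)^v$ that contains, for every $U\in\mathcal U$, a set $U'$ with $\pi(U\Delta U')\le1/m$.

**(F3)** [BBL05, Theorem 5.1] For such a family, draw $m\ge2$ independent points from $\pi$. With probability at least $1-\delta$, every $U\in\mathcal U$ contains at most $2m\pi(U)+O(v\log m+\log(1/\delta))$ of them.

## 3. Boosting in the γ-PAExact Model

Our main result is the following.

**Theorem 1** *Let $\gamma\in(0,1]$ and $\eta,\delta\in(0,1/2]$. Given $\mathcal A$, there is a learner that asks any $\gamma$-teacher*

$$\tilde O\left(\frac{(d+\log(1/\delta))\log^2(1/\eta)}{\gamma^3}\right)$$

*queries and, with probability at least $1-\delta$, outputs a hypothesis of error at most $\eta$. If $\mathcal A$ runs in polynomial time, then the learner runs in time $poly(I_f,1/\gamma,\log(1/\eta),\log(1/\delta))$.*

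Throughout this section, $m$ is an upper bound on the total number of queries. It is fixed in Section 3.3.

### 3.1 Three Lemmas

**Lemma 2** *If at least $3/4$ of the hypotheses $h_1,\dots,h_k$ have error at most $e$, then their majority has error at most $4e$.*

**Proof.** Wherever the majority is wrong, at least $k/4$ of the hypotheses with error at most $e$ are wrong. The errors of those hypotheses sum to at most $ke$. ⋄

The next lemma says that a hypothesis consistent with the answers does well on their honest part. The learner need not know which part that is.

**Lemma 3** *Fix a distribution $\pi$ at some moment of the run. Let $x_1,x_2,\dots$ be the next answers, at most $m$ in number, where $x_i$ is drawn from $Q_i$. Let $q_i:X\to[0,1]$ be determined before $x_i$ is drawn, and suppose that $q_i\pi\le Q_i$ as measures. There is a number $s\ge1$, depending only on $d,m,\delta$, with*

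$$s=O(d\log^3m+\log(1/\delta)),$$

*such that the following holds with probability at least $1-\delta/(4m)$. For every $t$ and every $g\in\mathcal G$ that agrees with $f$ on all $x_i$ with $i<t$ and $q_i(x_i)>0$,*

$$\sum_{i<t}E_\pi\big[q_i\cdot\mathbf 1[g\ne f]\big]\le s.\tag{1}$$

**Proof.** We may generate $x_i$ as follows. Draw a fresh point $y_i$ from $\pi$. With probability $q_i(y_i)$, call it *kept* and set $x_i=y_i$. Otherwise draw $x_i$ from the normalization of $Q_i-q_i\pi$. Then $x_i$ has the correct conditional law, and the $y_i$ are independent. Extend them to $m$ points if necessary.

The sets $U=\{g\ne f\}$, for $g\in\mathcal G$, form a family of VC-dimension at most $v=O(d\log^2m)$. Let $\mathcal U'$ be the subfamily given by (F2). The symmetric differences of two sets of the family have VC-dimension $O(v)$. So by (F3), except with probability $\delta/(8m)$, every such difference of measure at most $1/m$ contains at most

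$$s_0=O(v\log m+\log(m/\delta))$$

of the points $y_i$.

Fix $U'\in\mathcal U'$. Let $\xi_i$ indicate that $y_i$ is kept and lies in $U'$. Its conditional mean is $p_i=E_\pi[q_i\mathbf 1_{U'}]$. Since $1-p_i/2\le e^{-p_i/2}$, the product $\prod_{i<t}2^{-\xi_i}e^{p_i/2}$ is a nonnegative supermartingale. The maximal inequality and a union bound show that, except with probability $\delta/(8m)$, for all $U'$ and $t$,

$$\sum_{i<t}p_i\le2\sum_{i<t}\xi_i+2\ln(8m|\mathcal U'|/\delta).$$

Now take $g$ as in the statement, and let $U'$ approximate $U=\{g\neq f\}$. No kept $y_i$ with $i<t$ lies in $U$, so $\sum_{i<t}\xi_i\le s_0$. Replacing $U'$ by $U$ increases $\sum_{i<t}p_i$ by at most 1. This gives (1). ⋄

**Lemma 4** *Let $q_1,\dots,q_k:X\to[0,1]$ satisfy $E_\pi[q_i]\ge\alpha>0$. Divide them into consecutive groups of size at most $u$. Let $c_i$ be the sum of the functions in all groups before the group of $q_i$. If $E_\pi[q_ic_i]\le\sigma$ for every $i$, then*

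$$k\le\frac{2\sigma}{\alpha^2}+\frac u\alpha.$$

**Proof.** Assume $k\ge1$, and put $\Gamma=E_\pi[\sum_iq_i]\ge\alpha k$. In the expansion of $E_\pi[(\sum_iq_i)^2]$, pairs from different groups contribute at most $2k\sigma$. Pairs from the same group contribute at most $u\Gamma$. Hence

$$\Gamma^2\le2k\sigma+u\Gamma\le(2\sigma/\alpha+u)\Gamma,$$

and so $\alpha k\le\Gamma\le2\sigma/\alpha+u$. ⋄

### 3.2 Halving the Error

With $s$ from Lemma 3, set

$$L=\lceil\log_2(1/\eta)\rceil,\qquad r=8L,\qquad J=\lceil1360/\gamma\rceil,\qquad T=\lceil50000\,s/\gamma^2\rceil.$$

The learner starts from $H\equiv0$ and performs $H\leftarrow\mathrm{Halve}(H)$ a total of $L$ times. If the teacher ever says "YES", the learner outputs that query, which has error zero. We consider the remaining runs. A counterexample $x$ to $h$ reveals its label $f(x)=1-h(x)$.

```
Halve(H)

1) P ← ∅
2) Repeat J times                              (an epoch)
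3)     P' ← ∅;  G ← 1 − H
4)     Repeat r times                          (a level)
5)         N ← ∅
6)         For t = 1, ..., T
7)             g_t ← Fit(P ∪ N)
8)             Ask h_t = Maj(H, G, g_t) and receive x
9)             If H(x) ≠ f(x) add x to P', else add x to N
10)        G ← Maj(h_1, ..., h_T)
11)    P ← P ∪ P'
12) Return the majority of all JrT hypotheses asked
```

Consider one call in which $\mathrm{err}(H)\le a$, for some $a\ge2^{-L}$. Let $E=\{H\ne f\}$ be the set of *old* errors. In a given level, let

$$B=\{G\ne f\}\setminus E,\qquad b=D(B)$$

describe the *new* errors of the $G$ with which the level starts. For a query $h=Maj(H,G,g)$ we have

$$\{h\ne f\}\setminus E=B\cap\{g\ne f\},\tag{2}$$

$$\{h\ne f\}\cap E=E\cap\big(\{G\ne f\}\cup\{g\ne f\}\big).\tag{3}$$

By (2), the set $B$ can only shrink during an epoch.

For a query $h$ of positive error, put $M=Q\wedge D_h$. Then $M\le D_h$ and $M(X)\ge\gamma$. We say that the query is

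- *of old type* if $M(E)\ge\gamma/2$ and $\mathrm{err}(h)\ge a/8$;
- *of new type* if $M(X\setminus E)\ge\gamma/2$ and $\mathrm{err}(h)\ge b/8$.

Queries of error zero have neither type. Thus every query of neither type satisfies

$$\mathrm{err}(h)<\max(a,b)/8.\tag{4}$$

We apply Lemma 3 once to each level and once to the whole call. When these applications succeed, the following claims hold.

**Claim 5** *Every level has at most $T/80$ queries of new type.*

**Claim 6** *The call has at most $JrT/80$ queries of old type.*

**Claim 7** *The call returns a hypothesis of error at most $a/2$.*

**Proof of Claim 5.** If $b=0$ there are no such queries. Otherwise let $\pi$ be $D$ conditioned on $B$. For a query of new type, on the set $B$ we have

$$M\le D/\mathrm{err}(h)\le8\pi.$$

Let $q_t$ be the density, with respect to $\pi$, of the restriction of $M/8$ to $B$. For the other queries of the level put $q_t=0$. Then $0\le q_t\le1$ and $q_t\pi\le Q_t$. By (2), we may take $q_t$ to vanish outside $B\cap\{g_t\ne f\}$, and each query of new type has $E_\pi[q_t]\ge\gamma/16$.

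Every earlier answer of this level that lies in $B$ belongs to $N$, so $g_t$ is correct on it. Lemma 3 gives

$$E_\pi\Big[q_t\sum_{i<t}q_i\Big]\le E_\pi\Big[\mathbf 1[g_t\ne f]\sum_{i<t}q_i\Big]\le s.$$

Apply Lemma 4 to the queries of new type, with $\alpha=\gamma/16$, $u=1$ and $\sigma=s$. Their number is at most

$$512s/\gamma^2+16/\gamma\le528s/\gamma^2\le T/80.\quad ⋄$$

**Proof of Claim 6.** If $D(E)=0$ there are no such queries. Otherwise let $\pi$ be $D$ conditioned on $E$. For a query of old type we have $M\le8D/a\le8\pi$ on $E$. Let $q$ be the density of the restriction of $M/8$ to $E$, and put $q=0$ for the other queries. For a query $h$ of old type, $E_\pi[q]\ge\gamma/16$ and $q\le\mathbf 1_E\cdot\mathbf 1[h\ne f]$.

At the start of an epoch, $G=1-H$ is correct on all of $E$. By (3), step 10 can make $G$ newly wrong at a point of $E$ only if at least half of the $g_t$ of that level are wrong there. So every query $h=Maj(H,G,g)$ satisfies, on $E$,

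$$\mathbf 1[h\ne f]\le\mathbf 1[g\ne f]+\frac2T\sum_{g'}\mathbf 1[g'\ne f].\tag{5}$$

Here $g'$ ranges over the outputs of Fit in the earlier levels of the same epoch. The coefficients on the right sum to at most $2r$.

Every function $g$ or $g'$ in (5) is correct on $P$, which contains all answers from earlier epochs that lie in $E$. Let $c$ be the sum of the functions $q$ over those epochs. Lemma 3 and (5) give $E_\pi[qc]\le2rs$.

Apply Lemma 4 with the epochs as groups, so that $u=rT$ and $\sigma=2rs$. The number of queries of old type is at most

$$\frac{1024rs}{\gamma^2}+\frac{16rT}\gamma\le\frac{17rT}\gamma\le\frac{JrT}{80}.\quad ⋄$$

**Proof of Claim 7.** By Claims 5 and 6, at most $1/40$ of the queries have a type. Call a level *crowded* if more than a quarter of its queries have a type. At most $1/10$ of the levels are crowded.

Consider a level that is not crowded and has $b>a$. By (4), at least $3/4$ of its queries have error below $b/8$. By Lemma 2, the next $G$ has error at most $b/2$, so $b$ is at least halved. Within an epoch, $b$ is at most 1 and never increases. Since $a\ge2^{-L}$, each epoch contains at most $L=r/8$ such levels.

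Discard the crowded levels, the levels just described, and all queries that have a type. This removes at most

$$\frac1{10}+\frac18+\frac1{40}=\frac14$$

of the queries. Every remaining query has neither type and lies in a level with $b\le a$. By (4), its error is below $a/8$. Lemma 2 bounds the error of the final vote by $a/2$. ⋄

### 3.3 The Complexity of the Booster

**Proof of Theorem 1.** The learner asks $LJrT=O(sL^2/\gamma^3)$ queries. The value of $s$ depends only polylogarithmically on $m$. So we can choose $m\ge LJrT$ within the bound stated in the theorem.

Apply Claim 7 with $a=1,1/2,\dots,2^{1-L}$. Lemma 3 is used at most $2m$ times in all. Hence the final error is at most $2^{-L}\le\eta$, except with probability $\delta/2$.

Stop the run if some round of Fit needs more than $O(\log(m/\delta))$ attempts. With a suitable constant, this adds at most $\delta/2$ to the failure probability. All queries are gates of a single circuit, which has $O(m)$ majority and negation gates over $O(m\log m)$ outputs of $\mathcal A$. This gives the running time. ⋄

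### 3.4 Prediction with Unreported Mistakes

In the Probabilistic Prediction model [HLW94], the learner predicts the labels of independent points from $D$ and is told of every mistake. Suppose instead that before each trial an adversary picks a set $R$ with $D_h(R)\ge\gamma$, where $h$ is the current hypothesis. Only mistakes inside $R$ are reported. The next corollary extends Theorem 10 of [BG02], which is the case $\gamma=1$.

**Corollary 8** *If $C$ is PAC-learnable and $\gamma\ge1/poly$, then with high probability a predictor reaches error $1/2^{poly}$ in this setting. It uses polynomial time per trial and makes an expected polynomial number of mistakes on the way, counting the unreported ones.*

**Proof.** To ask a query $h$, predict with $h$ until a mistake is reported. If $\mathrm{err}(h)=0$, the goal is already reached. Otherwise the law $Q$ of the reported point is a mixture of conditionings of $D_h$ on sets of measure at least $\gamma$. Thus $\gamma Q\le Q\wedge D_h$, and Theorem 1 applies. Each mistake is reported with conditional probability at least $\gamma$, so the expected number of mistakes is at most $m/\gamma$. ⋄

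## 4. The Border between PAC and Exact

**Theorem 9** *Let $X=\{0,1\}^n$.*

1. *If $\gamma\ge1/poly$, then $\gamma$-PAExact-learnable = PAC-learnable.*
2. *If $\gamma$ is negligible, then $\gamma$-PAExact-learnable = Exact-learnable.*

**Proof.** For the first part, Theorem 1 with $\eta=2^{-I_f}$ gives one direction. The other holds because $\mathrm{EQ}_D$ is a $\gamma$-teacher and PAExact-learnable classes are PAC-learnable [BJT02].

For the second part, an Exact learner works against every $\gamma$-teacher if it outputs the current query on "YES".

Conversely, run a $\gamma$-PAExact learner with confidence parameter $\delta_0=2^{-n-3}$. It asks at most $m=poly(I_f)$ queries. Enlarging the size bound if necessary, we may assume that $m\gamma\le1/2$ and that the promised error is below $1/2$. Let $\mathcal T$ be any teacher of the Exact model.

Fix $x\in X$. Let $D$ put half its mass on $x$ and spread the other half uniformly. Consider the teacher that answers each query as $\mathrm{EQ}_D$ with probability $\gamma$, and as $\mathcal T$ otherwise. This is a $\gamma$-teacher, so against it the output is wrong at $x$ with probability at most $\delta_0$.

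Toss the $m$ coins of this teacher in advance. With probability at least $1/2$ they all select $\mathcal T$. Hence against $\mathcal T$ alone the output is wrong at $x$ with probability at most $2\delta_0$.

The run against $\mathcal T$ does not depend on $x$. By a union bound, its output equals $f$ with probability at least $3/4$. One more query checks the output, and $O(\log(1/\delta))$ repetitions give confidence $1-\delta$. ⋄

## 5. Teachers that Pass Efficient Tests

A teacher that uses a pseudorandom generator may have negligible overlap with $D_h$. The booster handles such teachers too.

Let $X=\{0,1\}^n$, and let $\mathcal A$ run in polynomial time. In this section we take $d=poly(I_f)$ large enough that $|\mathcal H|\le2^d$. A *$(\gamma,z)$-teacher* is defined like a $\gamma$-teacher, with the overlap condition replaced by

$$D_h(A)-Q(A)\le1-\gamma\quad\text{for every set }A\text{ computed by a circuit of size at most }z.\tag{6}$$

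**Theorem 10** *There is $z=poly(I_f,1/\gamma,\log(1/\eta),\log(1/\delta))$ such that Theorem 1 holds for all $(\gamma,z)$-teachers.*

The next lemma uses the minimax argument behind hard-core and dense model theorems [I95, RTTV08, MT10].

**Lemma 11** *For such a $z$, and every query $h$ of positive error in Halve, there is a measure $M\le D_h$ of mass $\gamma/2$ such that*

$$M(U)\le Q(U)+1/m$$

*for all sets $U=Y\cap\{g\ne f\}$ with $g\in\mathcal G$ and $Y\in\{E,X\setminus E\}$.*

**Proof.** Both $D_h$ and $Q$ are supported where $f=1-h$. On that set, each $U$ is computed by a polynomial size circuit built from $H$, $h$ and $g$.

Suppose that no such $M$ exists. The measures $M\le D_h$ of mass $\gamma/2$ form a compact convex set. By the minimax theorem, some convex combination $\varphi$ of indicators of the sets $U$ satisfies

$$\int\varphi\,dM>\int\varphi\,dQ+1/m$$

for all of these measures.

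By Hoeffding's inequality and a union bound over $X$, there is an average $\psi$ of $O(nm^2)$ of the indicators that is everywhere within $1/(2m)$ of $\varphi$. Then $\int\psi\,dM>\int\psi\,dQ$ for all of the same measures.

Let $M$ be a part of $D_h$ of mass $\gamma/2$ on which $\psi$ is smallest. Let $\theta$ be the largest value of $\psi$ on its support. The set $A=\{\psi\ge\theta\}$ has $D_h(A)\ge1-\gamma/2$. On $\{h\ne f\}$ it is computed by a circuit of polynomial size, and we let $z$ bound that size. By (6), $Q(A)\ge\gamma/2$. Therefore

$$\int\psi\,dQ\ge\theta\gamma/2\ge\int\psi\,dM,$$

a contradiction. ⋄

**Proof of Theorem 10.** Run the learner with $\gamma/2$ in place of $\gamma$. In the analysis, replace $Q\wedge D_h$ by the measure $M$ of Lemma 11. Section 3.2 used the inequality $M\le Q$ only to obtain (1), so it suffices to prove (1) again. Take $Y=X\setminus E$ for a level and $Y=E$ for a call.

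Fix $g\in\mathcal G$ and let $U=Y\cap\{g\ne f\}$. The product

$$\prod_{i<t}\mathbf 1[x_i\notin U]\,e^{Q_i(U)}$$

is a nonnegative supermartingale. So, except with probability $\delta/(4m)$, the following holds for all $g$ and $t$. If $g$ is correct on all $x_i\in Y$ with $i<t$, then

$$\sum_{i<t}Q_i(U)\le\ln(4m|\mathcal G|/\delta).$$

Every $g$ to which Claims 5 and 6 apply (1) has this consistency property. Also

$$E_\pi\big[q_i\mathbf 1[g\ne f]\big]\le M_i(U)\le Q_i(U)+1/m.$$

Since $\ln|\mathcal G|=O(d\log m)$, summing over $i<t$ proves (1), with a suitable constant in the definition of $s$. ⋄

Thus, outside an event of probability $\delta$, a teacher can prevent learning only if one of its answers can be told from a random counterexample by a small circuit, with advantage greater than $1-\gamma$.

## 6. Lower Bounds

In this section $\gamma\le1/4$ and $\eta\le\gamma^{12}$. A learner *succeeds* if it reaches error at most $\eta$ with probability at least $1/2$, for every target, distribution and $\gamma$-teacher.

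### 6.1 Black-Box Boosters

A *finder* for $C$ returns a member of $C$ consistent with a given labelled list, whenever one exists. By the standard VC bound it is a PAC learner with $\mathcal H\subseteq C$.

A *black-box booster* may call the finder on any labelled list of points it has received. Each of its queries, and its output, is a Boolean function of the hypotheses returned so far, possibly altered on received points. Its running time is unrestricted. Our booster has this form, as do the first construction of [BG02] and the algorithm of [GU21].

**Theorem 12** *For every $d\ge3$ there are a class of VC-dimension at most $d$ and a finder for it such that every successful black-box booster asks $\Omega(d\log^2(1/\eta)/\gamma^3)$ queries.*

**Proof.** Put $\rho=1-\gamma$ and $k=\lfloor\ln(1/\eta)/(8\gamma)\rfloor$. Our assumptions give $k\ge8$, $\rho^{2k}\ge\sqrt\eta$ and $8k^2<1/\sqrt\eta$. Hence

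$$\rho^{2k}/(4k^2)>2\eta.\tag{7}$$

We first describe one copy of the domain. It has $k^2$ disjoint intervals, called *slices*, in the order

$$A_1,B_{1,1},\dots,B_{1,k},\ A_2,B_{2,1},\dots,B_{2,k},\ \dots,\ A_{k-1},B_{k-1,1},\dots,B_{k-1,k},\ A_k.$$

The distribution is uniform within each slice, with

$$D(B_{i,j})=\frac{\rho^j}{4k^2},\qquad D(A_i)=\frac{\rho^{k+i}}{4k^2}.$$

The remaining mass, at least $3/4$, is uniform on another interval $Z$. There are also points $u_1,u_2,\dots$ of mass zero.

For $0\le p\le k^2$ and $0\le t\le\infty$, define the concept $c_{p,t}$ as follows. Start with the empty set and go through the first $p$ slices. At $A_i$, add $A_i$ and all the $B_{i,j}$. At $B_{i,j}$, remove $B_{i,j}$. Finally add the points $u_j$ with $j\le t$. The target is $c_{k^2,\infty}$, which consists of all the $A_i$ and all the $u_j$.

A point of a slice is positive for an interval of values of $p$. So three such points receive at most seven labellings. The points $u_j$ contribute one more dimension, and the VC-dimension is at most 3.

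The finder returns the consistent concept with the least $p$ and the least $t$, or the empty concept if there is none. Let $p^*$ be the position of the furthest slice from which a point has been received, or 0 if there is none. The concepts with $p\ge p^*$ agree on all received points of the slices. So the finder uses only $p\le p^*$. The teacher will release the $u_j$ in order, so the finder never includes an unreceived $u_j$.

Let $A_i$ be the last $A$-slice among the first $p^*$ slices, with $i=0$ if $p^*=0$. Define two regions.

- The *outer* region consists of $Z$, the unreceived $u_j$, and all slices from $A_{i+1}$ on.
- For $i\ge1$, the *inner* region consists of $A_i$ and the slices $B_{i,j}$ after position $p^*$.

Every hypothesis returned by the finder is constant on each region. The same is therefore true of every query $h$, apart from the finitely many received points.

If $h=1$ on the outer region, the teacher returns a uniform point of $Z$. This answer has overlap at least $3/4$ with $D_h$.

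Suppose that $h=0$ on the outer region and $\mathrm{err}(h)>0$. Let $Y$ be the union of the slices in positions at most $p^*+1$. We claim that $D_h(Y)\ge\gamma$. This is clear if $p^*=k^2$. Otherwise there are three cases.

- The next slice is $A_{i+1}$. Then $h$ is wrong on it, and the errors outside $Y$ lie in later $A$-slices.
- The next slice is $B_{i,j}$, and $h=0$ on the inner region. Then $h$ is wrong on $A_i$, and the errors outside $Y$ again lie in later $A$-slices.
- The next slice is $B_{i,j}$, and $h=1$ on the inner region. Then $h$ is wrong on $B_{i,j}$. The errors outside $Y$ lie in $A$-slices and in the $B_{i,j'}$ with $j'>j$.

Here we ignore sets of mass zero. In each case $h$ is wrong on a slice in $Y$ of some mass $\mu$, and its errors outside $Y$ have mass at most $\mu(\rho+\rho^2+\cdots)$. So $D_h(Y)\ge1-\rho=\gamma$.

With probability $\gamma$, the teacher now samples from $D_h$ conditioned on $Y$. Otherwise it returns the next $u_j$, which is a counterexample. By the claim, the overlap is at least $\gamma$. For every query, $p^*$ grows by at most 1, and it does so with probability at most $\gamma$.

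While $p^*<k^2$, the outer region contains both $Z$ and $A_k$. By (7), every hypothesis available to the booster then has error greater than $2\eta$.

Finally take $d'=\lfloor d/3\rfloor$ disjoint copies of equal mass, with a concept chosen separately in each. The teacher picks a copy in proportion to the error of $h$ in it, and answers there as above. The overlap is still at least $\gamma$.

Error at most $\eta$ requires $p^*=k^2$ in at least half of the copies. After $m$ queries, the sum of the values $p^*$ has expectation at most $\gamma m$. By Markov's inequality, success requires $m\ge d'k^2/(4\gamma)$. ⋄

### 6.2 Unrestricted Learners

**Theorem 13** *There is a class of VC-dimension 2 for which every successful learner asks $\Omega(\log(1/\eta)/\gamma^2)$ queries, whatever its running time and hypotheses.*

**Proof.** Let $X=\{1,2\}\times\{0,1\}^*$. A concept is given by two infinite bit strings $\theta^1,\theta^2$. It accepts $(c,y)$ when $y$ is a prefix of $\theta^c$. Each of the two parts has VC-dimension 1. Choose both strings uniformly at random.

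The distribution lives on the first part. At depth $i\ge1$, it gives mass $\gamma(1-2\gamma)^{i-1}$ to each of the two one-bit extensions of the first $i-1$ bits of $\theta^1$. The total mass at depths $i$ and beyond is $(1-2\gamma)^{i-1}$.

With probability $\gamma$, the teacher returns a misclassified point of the support of least depth. This point has $D_h$-mass at least $\gamma$, so the overlap is at least $\gamma$. Otherwise it returns the first counterexample in the second part, in a fixed enumeration. If either kind of answer is unavailable, it answers as $\mathrm{EQ}_D$. This last event has probability zero, since a learner with fixed coins has only countably many possible queries.

Expose the bits of $\theta^1$ only when the teacher needs them to find the least wrong depth. At a depth whose bit is not yet exposed, the query is correct on both points with probability at most $1/2$. So each answer of the first kind exposes at most two new bits in expectation. Check the final output in the same way. For a learner with $m$ queries, at most $2(\gamma m+1)$ bits are exposed in expectation.

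Let $k$ be the number of depths whose points have mass greater than $\eta$. Then

$$k\ge\frac{\ln(\gamma/\eta)}{3\gamma}\ge8.$$

An output of error at most $\eta$ is correct at all these depths, so at least $k$ bits are exposed. By Markov's inequality, success requires $2(\gamma m+1)\ge k/2$. Hence $m\ge k/(8\gamma)=\Omega(\log(1/\eta)/\gamma^2)$. ⋄

## 7. Open Problems

1. For unrestricted learners, the exponent of $1/\gamma$ lies between 2 and 3. Can a polynomial time learner achieve exponent 2? By Theorem 12, it cannot be a black-box booster.
2. Suppose the overlap is at least $\gamma$ only on average over the run, and the teacher chooses when to be honest. Is every PAC-learnable class still learnable?
3. Our teachers always return true counterexamples. Which classes remain efficiently learnable when a constant fraction of the answers may be false?

## References

[A88] D. Angluin. Queries and concept learning. *Machine Learning 2(4)*, 1988.

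[B94] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing 23(5)*, 1994.

[B04] N. Bshouty. Polynomial time prediction strategy with almost optimal mistake probability. *COLT*, 2004.

[BBL05] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics 9*, 2005.

[BG02] N. Bshouty and D. Gavinsky. PAC = PAExact and other equivalent models in learning. *FOCS*, 2002.

[BJT02] N. Bshouty, J. Jackson and C. Tamon. Exploring learnability between exact and PAC. *COLT*, 2002.

[BLMMN26] M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim. Learning from equivalence queries, revisited. *arXiv:2604.04535*, 2026.

[BRS24] A. Block, A. Rakhlin and A. Shetty. On the performance of empirical risk minimization with smoothed data. *COLT*, 2024.

[F95] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation 121(2)*, 1995.

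[GU21] G. Głuch and R. Urbanke. Adversarial robustness: what fools you makes you stronger. *arXiv:2102.05475*, 2021.

[H95] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A 69(2)*, 1995.

[HLW94] D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation 115*, 1994.

[HRS21] N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

[I95] R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

[MT10] U. Maurer and S. Tessaro. A hardcore lemma for computational indistinguishability: security amplification for arbitrarily weak PRGs with optimal stretch. *TCC*, 2010.

[RTTV08] O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

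[S90] R. Schapire. The strength of weak learnability. *Machine Learning 5(2)*, 1990.

[V84] L. Valiant. A theory of the learnable. *Communications of the ACM 27(11)*, 1984.
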